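\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{The Critical Order $1/3$ for Chattering of Stable Extremals of Volterra Integral Equations with Singular and Nonsingular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

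\begin{document}
\maketitle

\begin{abstract}
We study the switchings of optimal controls for Volterra integral equations with a singular kernel of order $\alpha\in(0,1)$ and a nonsingular kernel. The control space is compact and need not be convex. Consider an interior time at which the inequality state constraints are inactive and the Hamiltonian has several, but finitely many, maximizers. Suppose that any two of them satisfy the strict monotonicity condition $(H_x(a)-H_x(b))(f(a)-f(b))>0$, where $f$ generates the singular kernel. We prove that for $\alpha\ge1/3$ a stable relaxed extremal makes a single jump at such a time. It cannot chatter or slide among the competing modes, whatever their number, and no analyticity is needed. Stability is a weak form of local minimality of the Lagrangian. Relaxed minimizers are stable if there are no state constraints, if only the terminal constraint is active and a rank condition holds, and in general after an arbitrarily small perturbation of the constraints. The order $1/3$ is sharp: for every $\alpha<1/3$ we construct a smooth, strictly monotone problem with six modes and a stable extremal that chatters. For sufficiently small $\alpha$ this extremal is the unique global minimizer.
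\end{abstract}

\tableofcontents

\section{Introduction}

Let $\alpha\in(0,1)$ and let $U$ be a compact metric space. We are concerned with the minimization of
\begin{align}\label{cost}
\textbf{(P)}\quad J(u)=\int_0^T l(t,x(t),u(t))\dd t+h(x(T))
\end{align}
over measurable $u:[0,T]\to U$, where the state solves
\begin{align}\label{state}
x(t)=x_0+\int_0^t\frac{f(t,s,x(s),u(s))}{(t-s)^{1-\alpha}}\dd s+\int_0^t g(t,s,x(s),u(s))\dd s
\end{align}
and may be required to satisfy
\begin{align}\label{constr}
x(T)\in F,\qquad G^i(t,x(t))\le0\quad(t\in[0,T],\ i=1,\dots,m).
\end{align}
Caputo systems are the special case in which $g=0$ and $f$ does not depend on $t$.

A maximum principle for \textbf{(P)} was given by Moon \cite{Moon}, following the work of Lin and Yong \cite{LY} on the unconstrained problem with $g=0$. See \cite{BB} for Caputo systems with terminal constraints and \cite{Ham} for stochastic equations. These results allow a nonconvex control space, but they determine the control only at times when the Hamiltonian has a single maximizer. When there are several, the control may chatter, that is, switch infinitely often. The relaxed optimum may also slide, that is, mix several modes, and then an ordinary optimal control need not exist. Existence theorems therefore usually pass to relaxed controls or assume convexity; see for instance \cite{CPS}.

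For ordinary differential equations, chattering was discovered by Fuller \cite{Ful} and is structurally stable \cite{Kup,ZB}. Every bounded measurable scalar control is time-optimal for some smooth system \cite{Sus}. Positive results typically rest on analyticity, on genericity \cite{BS}, or on Lie brackets and the second variation in the switching times \cite{AG}; see \cite{AM} for recent work on that variation. For Caputo systems, necessary conditions along singular controls are given in \cite{YM}. We know of no published criterion that excludes chattering for the nonlinear equation \eqref{state}.

Our purpose is to decide when the singular kernel itself prevents chattering. Switching from a mode $a$ to a mode $b$ for a time $r$ has an effect of order $r^{1+\alpha}$ on the cost, which dominates the usual effects of order $r^2$. Its coefficient is proportional to
\[
\kappa(a,b)=\bigl(H_x(a)-H_x(b)\bigr)\bigl(f(a)-f(b)\bigr),
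\]
a product familiar from the theory of singular controls \cite{GK}. If $\kappa(a,b)>0$, rapid alternation between $a$ and $b$ is unfavorable. One may therefore expect that positivity of $\kappa$ on all pairs of maximizers rules out chattering. We show that the answer depends on $\alpha$.

Consider an interior time with inactive inequality constraints and finitely many maximizers. If $\alpha\ge1/3$ and $\kappa>0$ on all pairs, then a stable relaxed extremal makes just one jump there (Theorem \ref{main}). Stability is defined in Section \ref{s2}, where we also give conditions under which minimizers are stable. This yields existence and locally finite switching without convexity (Corollary \ref{cor}). For every $\alpha<1/3$ the statement is false, and for small $\alpha$ it is false even for unique global minimizers (Theorem \ref{sharp}).

The proof starts with a blow-up in time. For two modes the limit is an unstable fractional obstacle problem on the line. Problems of this kind have been studied with monotonicity formulas of Weiss type \cite{Wei,ALP,AS}, and second inner variations give perimeter bounds for stable nonlocal minimal sets \cite{CSV}. We take blow-ups and inner variations from this literature. With more modes, however, the interaction matrix need be neither symmetric nor definite. We average over the scales at which switchings occur, and then show that the averaged first variation is the sum of a positive term and a superposition of averaged second variations. The weights in this superposition are nonnegative when $\alpha\ge1/3$. The counterexample was suggested by Shapley's cycle for fictitious play \cite{Sha}.

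Section \ref{s2} fixes the setting, Section \ref{s3} states the results, and Section \ref{s4} gives examples. The two theorems are proved in Sections \ref{s5} and \ref{s6}. The appendices contain the estimates for \eqref{state} and a computation with Gamma functions.

\section{Notation and Problem Formulation}\label{s2}

\subsection{Notation}

Put $\gamma=(1-\alpha)/2$. Let $k(t)=t^{\alpha-1}$ for $t>0$ and $k(t)=0$ otherwise. Then
\begin{align}\label{kdiff}
\int_\R|k(t+s)-k(s)|\dd s=\frac2\alpha|t|^\alpha,\qquad\int_\R[k(t+s)-k(s)]\dd s=0.
\end{align}
We write $\cP(U)$ for the probability measures on $U$ and $e_a$ for the Dirac mass at $a$. A function of one or two control variables is extended linearly in each of them to signed measures. Gradients are row vectors. The positive constants $c,C$ may change from line to line.

A measurable set $E\subset\R$ is \emph{$\eta$-thin at $t_0$} if $|E\cap[t_0-r,t_0+r]|\le\eta r$ for all $r>0$. When no point is named, $t_0=0$. Every set is $2$-thin.

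\subsection{Problem Formulation}

\begin{assumption}\label{A}
\begin{enumerate}[(i)]
\item The functions $f,g,l$ and $f_x,g_x,l_x$ are continuous. They are locally Lipschitz in the time and state variables, uniformly in $u$. Moreover, $f_x$ and $g_x$ are bounded.
\item The functions $h,G^i$ and $h_x,G^i_x$ are continuous and locally Lipschitz in $x$, uniformly in $t$. The set $F\subset\R^n$ is nonempty, closed and convex.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The problem is \emph{unconstrained} if $F=\R^n$ and $m=0$.

A \emph{relaxed control} is a measurable map $\nu:[0,T]\to\cP(U)$. It is \emph{ordinary} if almost all its values are Dirac masses. Relaxed controls form a weak-$*$ compact set in which the ordinary ones are dense \cite{War}. The trajectory and the cost depend continuously on $\nu$ (Appendix \ref{appA}), so a feasible problem has a relaxed minimizer.

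Fix a feasible relaxed pair $(\bar x,\bar\nu)$. Its \emph{free times} form the open set
\[
\cO=\{t\in(0,T): G^i(t,\bar x(t))<0\text{ for all }i\}.
\]
A \emph{multiplier} consists of $\lambda\ge0$, a normal $\xi$ to $F$ at $\bar x(T)$, and finite nonnegative measures $\theta_i$ carried by $\{t:G^i(t,\bar x(t))=0\}$. We do not assume that $\theta_i$ is absolutely continuous. Set
\begin{align*}
\cL(\nu)&=\lambda J(\nu)+\xi^\top x(T)+\sum_i\int G^i(t,x(t))\,\theta_i(\mathrm dt),\\
\mu&=(\lambda h_x(\bar x(T))+\xi^\top)e_T+\sum_iG^i_x(\cdot,\bar x(\cdot))\theta_i .
\end{align*}
The Hamiltonian and the adjoint equation of \cite{Moon}, written with measures, are
\begin{align}\label{ham}
\begin{split}
H(s,x,a)&=\int_{(s,T]}P(\mathrm dt)\bigl[k(t-s)f(t,s,x,a)+g(t,s,x,a)\bigr]-\lambda l(s,x,a),\\
P(\mathrm dt)&=p(t)\dd t-\mu(\mathrm dt),\qquad p(t)=H_x(t,\bar x(t),\bar\nu_t).
\end{split}
\end{align}
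They determine $p\in L^1$, and $H,H_x$ are continuous on $\cO\times\R^n\times U$ (Appendix \ref{appA}). For $t\in\cO$ define
\begin{gather*}
w(t,a)=H(t,\bar x(t),a),\qquad V(t)=\{a\in U: w(t,a)=\max_Uw(t,\cdot)\},\\
M_t(a,b)=H_x(t,\bar x(t),a)\,f(t,t,\bar x(t),b),\qquad\kappa_t(a,b)=M_t(e_a-e_b,e_a-e_b).
\end{gather*}
The set-valued map $V$ is upper semicontinuous.

\begin{definition}\label{stable}
The control $\bar\nu$, together with a multiplier, is a \emph{stable extremal at $t_0\in\cO$} if the following hold.
\begin{enumerate}[(a)]
\item Maximum condition: $\bar\nu_t$ is carried by $V(t)$ for a.e.\ $t$ near $t_0$.
\item For some $\eta>0$ we have $\cL(\nu)\ge\cL(\bar\nu)-o(r^{1+\alpha})$ as $r\downarrow0$, uniformly over the relaxed controls $\nu$ for which $\{\nu\ne\bar\nu\}$ is $\eta$-thin at $t_0$ and contained in $[t_0-r,t_0+r]$.
\end{enumerate}
\end{definition}

The next lemma is proved in Appendix \ref{appA}.

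\begin{lemma}\label{suff}
\begin{enumerate}[(i)]
\item In an unconstrained problem, every relaxed minimizer is a stable extremal at each $t_0\in(0,T)$, with $\lambda=1$.
\item Let $\bar\nu$ be a relaxed minimizer along which no inequality constraint is active, and take a multiplier for which the maximum condition holds a.e. Suppose that $\bar\nu$ jumps between two constant ordinary values at each of $s_1,\dots,s_d\in(0,T)$, and that the derivative of $x(T)$ with respect to these times has rank $n$. Then $\bar\nu$ is a stable extremal at every other $t_0\in(0,T)$.
\item Let \textbf{(P)} be feasible. There are arbitrarily small $b_0\in\R^n$ and $b_i\in C([0,T])$ with the following property. Under the constraints $x(T)\in F+b_0$ and $G^i(t,x(t))\le b_i(t)$, relaxed minimizers exist, and each is a stable extremal at all its free times, with $\lambda=1$.
\end{enumerate}
\end{lemma}

\section{Statement of the Main Theorems}\label{s3}

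We say that \emph{strict monotonicity} holds at $t\in\cO$ if
\begin{align}\label{mono}
V(t)\text{ is finite and }\kappa_t(a,b)>0\text{ for all distinct }a,b\in V(t).
\end{align}

\begin{theorem}\label{main}
Let $1/3\le\alpha<1$. Let $\bar\nu$ be a stable extremal at $t_0\in\cO$. Suppose that \eqref{mono} holds at $t_0$ and that $V(t_0)$ has at least two elements. Then there are distinct $a^-,a^+\in V(t_0)$ such that, in the Hausdorff distance,
\[
V(t)\to\{a^-\}\ \text{ as }t\uparrow t_0,\qquad V(t)\to\{a^+\}\ \text{ as }t\downarrow t_0 .
\]
In particular, if $U$ is finite, then near $t_0$ the control $\bar\nu$ equals $a^-$ a.e.\ before $t_0$ and $a^+$ a.e.\ after $t_0$.
\end{theorem}

\begin{corollary}\label{cor}
Let $1/3\le\alpha<1$. Suppose that at every point of an open interval $I\subset\cO$ the control $\bar\nu$ is a stable extremal and \eqref{mono} holds. Then $\bar\nu$ agrees a.e.\ on $I$ with an ordinary control having one-sided limits at each point. If $U$ is finite, this control switches finitely often on each compact subset of $I$.

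In particular, an unconstrained problem with $\alpha\ge1/3$ has an ordinary optimal control if \eqref{mono} holds on $(0,T)$ along some relaxed minimizer, with $\lambda=1$.
\end{corollary}

\begin{theorem}\label{sharp}
Let $0<\alpha<1/3$. There are an unconstrained problem \textbf{(P)} with $C^\infty$ data and six control values, an ordinary control $\bar u$, and $\eta>0$ such that the following hold, with $\lambda=1$.
\begin{enumerate}[(i)]
\item For all distinct $a,b\in U$, the number $\kappa_t(a,b)$ is positive and independent of $t$.
\item The switching times of $\bar u$ accumulate at $T/2$ from both sides.
\item $J(\nu)>J(\bar u)$ whenever $\{\nu\ne\bar u\}$ has positive measure and is $\eta$-thin at $T/2$. In particular, $\bar u$ is a stable extremal at $T/2$.
\end{enumerate}
There is $\alpha_0>0$ such that one may take $\eta=2$ for $\alpha<\alpha_0$. Then $\bar u$ is the unique minimizer among all relaxed controls.
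\end{theorem}

\begin{remark}
Condition \eqref{mono} uses only first derivatives of the data. It puts no restriction on the antisymmetric part of $M_t$, and the symmetric part need not be semidefinite on measures of zero mass. The nonsingular kernel enters only through $\bar x$ and $H$.
\end{remark}

\begin{remark}
The threshold $1/3$ is exact for stable extremals. For global minimizers of unconstrained problems, the conclusion of Theorem \ref{main} holds if $\alpha\ge1/3$ and can fail if $\alpha<\alpha_0$. We do not settle the intermediate range for global minimizers. We also make no claim at $t=0$ or $t=T$.
\end{remark}

\begin{remark}
An active state constraint can force sliding although $\kappa>0$. Take $U=\{-1,1\}$, $x=k*u$, $J=-\int_0^T(u+2)x\dd t$ and the constraint $x\le0$. Then $J\ge0$, with equality only for $x=0$. Hence the unique relaxed minimizer is $(e_{-1}+e_1)/2$, while $\kappa_t(1,-1)=4$ for $\lambda=1$.
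\end{remark}

\section{Examples}\label{s4}

\begin{example}\label{ex1}
Let $U\subset\R^n$ be finite and let $M\in\R^{n\times n}$. Consider the unconstrained problem with
\[
f=f_0(t,s,x)+u,\qquad g=g_0(t,s,x)+g_1(t,s,u),\qquad l=l_0(t,x)+l_1(t,u)-u^\top Mx .
\]
Along every trajectory, $\kappa_t(a,b)=(a-b)^\top M(a-b)$. Suppose that this is positive for distinct $a,b\in U$ and that $\alpha\ge1/3$. Corollary \ref{cor} then shows that an optimal control exists, and that every optimal control switches finitely often on compact subsets of $(0,T)$. This holds for all $f_0,g_0,g_1,l_0,l_1,h$ allowed by Assumption \ref{A}.

There is no such result for $\dot x=u$. If $M$ is symmetric, $l_0=0$ and $h=\frac12x^\top Mx$, the cost is $\int l_1(t,u)\dd t$ up to a constant, and a smooth $l_1$ can force infinitely many switchings.
\end{example}

\begin{example}\label{ex2}
We describe the problem in Theorem \ref{sharp}. Identify $U=\mathbb Z/6\mathbb Z$ with the standard basis of $\R^6$. In Example \ref{ex1} let $x_0,f_0,g_0,g_1,l_0,h$ vanish. Measure time from $T/2$. For a small $\rho>0$ put
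\begin{align}\label{ubar}
\bar t_j=(-\rho)^{-j},\qquad\bar u(t)=j\bmod6\quad\text{for $t$ between $\bar t_j$ and $\bar t_{j+2}$}\quad(j\in\mathbb Z).
\end{align}
Thus $\bar u$ cycles through the odd modes for $t<0$ and through the even modes for $t>0$. Define four matrices by listing their nonzero entries:
\begin{align*}
M_{\rm opp}(a,a+3)&=1\quad(a\text{ even}),& M_{\rm rot}(a,a\mp2)&=\pm(-1)^a,\\
M_{\rm id}(a,a)&=1,& M_{\rm ord}(a,b)&=-1\quad(a\text{ odd},\ b\text{ even}).
\end{align*}
We take
\begin{align}\label{Mex}
M=M^0+\varepsilon M^1+KM^2,\quad M^0=M_{\rm opp}+\beta M_{\rm rot},\quad M^1=M_{\rm id}+\beta'M_{\rm rot},\quad M^2=M_{\rm ord}.
\end{align}
If $\varepsilon>0$ and $K\ge1$, then $\kappa(a,b)\ge2\varepsilon$ for $a\ne b$. The constants and the function $l_1$ are chosen in Section \ref{s6}.

The threshold can be seen in this example. At unit scale, the stiffness of one switching time is of order $\rho^\alpha$, and its normalized coupling to the next one is of order $\rho^{(1-\alpha)/2}$. The first dominates as $\rho\to0$ exactly when $\alpha<1/3$.
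\end{example}

\section{Proof of Theorem \ref{main}}\label{s5}

\subsection{Preliminaries on the Limit Functional}

Given a continuous $M$ on $U\times U$ and a measurable $\nu:\R\to\cP(U)$, define
\begin{align}\label{W}
W_\nu(t,a)=\int_\R[k(t-s)-k(-s)]M(a,\nu_s)\dd s+\int_\R[k(s-t)-k(s)]M(\nu_s,a)\dd s .
\end{align}
By \eqref{kdiff}, $W_\nu$ vanishes at $t=0$ and is $\alpha$-H\"older in $t$, uniformly in $\nu$. If $\delta=\nu'-\nu$ has bounded support, put
\begin{align}\label{G}
\cG(\nu,\delta)=\int W_\nu(t,\delta_t)\dd t+Q(\delta),\qquad Q(\delta)=\iint k(t-s)M(\delta_t,\delta_s)\dd s\dd t .
\end{align}
The following expansions, proved in Appendix \ref{appA}, show that $\cG$ is the rescaled decrease of $\cL$.

\begin{lemma}\label{expand}
\begin{enumerate}[(i)]
\item Let $s_1,\dots,s_d\in\cO$ be distinct and $I_i=[s_i-r,s_i+r]$. Uniformly over all $\delta=\nu-\bar\nu$ vanishing outside $\bigcup I_i$,
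\[
\cL(\bar\nu)-\cL(\nu)=\sum_i\Bigl[\int_{I_i}w(t,\delta_t)\dd t+\iint_{I_i^2}k(t-s)M_{s_i}(\delta_t,\delta_s)\dd s\dd t\Bigr]+o(r^{1+\alpha}).
\]
\item Let $t_0\in\cO$, $M=M_{t_0}$ and $\nu^r_t=\bar\nu_{t_0+rt}$, with $\bar\nu$ extended arbitrarily to $\R$. Uniformly for $a\in U$ and bounded $t$,
\[
w(t_0+rt,a)=w(t_0,a)+r^\alpha W_{\nu^r}(t,a)+o(r^\alpha).
\]
\end{enumerate}
\end{lemma}

We also need the effect of a change of time. Let $\phi\in C_c^\infty(\R)$ and $\Phi=\mathrm{id}+\varepsilon\phi$, with $\varepsilon$ small. Change variables in \eqref{G} on a large square, and let the square exhaust $\R^2$. This gives
\begin{multline}\label{change}
\cG(\nu,\nu\circ\Phi^{-1}-\nu)=\iint M(\nu_t,\nu_s)\bigl[k(\Phi(t)-\Phi(s))\Phi'(t)\Phi'(s)-k(t-s)\\
-\varepsilon\phi'(t)k(-s)-\varepsilon k(t)\phi'(s)\bigr]\dd s\dd t .
\end{multline}
The bracket vanishes unless $t$ or $s$ lies in the support of $\phi$. Together with its $\varepsilon$-derivatives, it is $O(k(t-s)+k(-s)+k(t))$ on bounded sets and $O((|t|+|s|)^{\alpha-2})$ at infinity. Hence, uniformly in $\nu$,
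\begin{align}\label{inner}
\cG(\nu,\nu\circ\Phi^{-1}-\nu)=-\frac\varepsilon\alpha\langle\nu,A_\phi\rangle-\frac{\varepsilon^2}2\langle\nu,B_\phi\rangle+O(\varepsilon^3).
\end{align}
Here $\langle\nu,\Lambda\rangle=\iint M(\nu_t,\nu_s)\,\partial_t\partial_s\Lambda\dd s\dd t$ and
\begin{align*}
A_\phi(t,s)&=(t-s)_+^\alpha(\phi(t)-\phi(s))-\phi(t)(-s)_+^\alpha+t_+^\alpha\phi(s),\\
B_\phi(t,s)&=k(t-s)(\phi(t)-\phi(s))^2 .
\end{align*}
Derivatives of kernels are always taken pointwise, off the diagonal and the axes.

\subsection{Blow-up Limits}

Assume the hypotheses of Theorem \ref{main}, and write $V,M,\kappa$ for $V(t_0),M_{t_0},\kappa_{t_0}$. Let $\pi:U\to V$ be a Borel nearest-point map. Let $z(t)\in\cP(V)$ be the image of $\bar\nu_{t_0+t}$ under $\pi$, and put $z^r(t)=z(rt)$. Denote by $\cB$ the set of weak-$*$ limits of $z^r$ in $L^\infty(\R;\R^V)$ along sequences $r\to0$.

\begin{lemma}\label{blow}
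Let $z^{r_j}\rightharpoonup\nu\in\cB$, where $r_j\to0$.
\begin{enumerate}[(i)]
\item $\cG(\nu,\nu'-\nu)\le0$ for every $\nu':\R\to\cP(V)$ such that $E=\{\nu'\ne\nu\}$ is bounded and $\eta$-thin.
\item The control $\nu$ is ordinary, and $z^{r_j}\to\nu$ in $L^1_{\rm loc}$.
\item Suppose that $\nu=e_a$ on an open interval $I\not\ni0$. Then $W_\nu(t,a)>W_\nu(t,b)$ for $t\in I$ and $b\in V\setminus\{a\}$. If $I'\subset I$ is compact and $j$ is large, then $V(t_0+r_jt)\subset\pi^{-1}(a)$ for all $t\in I'$.
\item $\langle\nu,A_\phi\rangle=0$ and $\langle\nu,B_\phi\rangle\ge0$ for $\phi\in C_c^\infty(\R\setminus\{0\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replace $\nu^r$ by $\nu'$ on $E$. Since $\nu'$ is carried by $V$, we have $w(t_0,\nu'_t-\nu^r_t)\ge0$. By the maximum condition and upper semicontinuity, replacing $\nu^r$ by $z^r$ in \eqref{W} and \eqref{G} causes an error $o(1)$. Stability and Lemma \ref{expand} therefore give
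\[
\cG(z^r,(\nu'-z^r)1_E)\le o(1).
\]
The kernels in this expression are in $L^1(\R^2)$, and $z^{r_j}\otimes z^{r_j}\rightharpoonup\nu\otimes\nu$. So we may pass to the limit.

(ii) Apply (i) to small convex variations on short intervals away from $0$. It follows that $\nu_t$ maximizes $W_\nu(t,\cdot)$ on $\cP(V)$ for a.e.\ $t$. Let $t\ne0$ be such a point and also a Lebesgue point of $\nu$. The H\"older continuity of $W_\nu$ gives
\[
\int_t^{t+r}W_\nu(s,\nu_t-\nu_s)\dd s\ge-Cr^\alpha\int_t^{t+r}|\nu_t-\nu_s|\dd s=-o(r^{1+\alpha}).
\]
Use (i) with $\nu'=e_a$ on $[t,t+r]$, and average over $a$ with the weights $\nu_t$. We obtain
\[
\frac{r^{1+\alpha}}{2\alpha(1+\alpha)}\sum_{a,b}\nu_t(a)\nu_t(b)\kappa(a,b)\le o(r^{1+\alpha}).
\]
By \eqref{mono}, $\nu_t$ is a Dirac mass. Functions with values in $[0,1]$ that converge weakly-$*$ to an indicator also converge in $L^1_{\rm loc}$.

(iii) By \eqref{kdiff} we may subtract $e_a$ from $\nu$ in \eqref{W}. Hence $W_\nu$ is smooth on $I$, and $W_\nu(t,a)\ge W_\nu(t,b)$ there. Equality at $t$ would give
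\[
\cG(\nu,(e_b-e_a)1_{[t,t+r]})=\frac{\kappa(a,b)}{\alpha(1+\alpha)}r^{1+\alpha}+O(r^2)>0
\]
for small $r$, contrary to (i).

If the last assertion fails, then along a subsequence there are $s_j\to t\in I'$ and $b_j\in V(t_0+r_js_j)$ with $b_j\to b\in V\setminus\{a\}$. Since $w(t_0,b_j)\le w(t_0,a)$, Lemma \ref{expand}(ii) yields $W_\nu(t,b)\ge W_\nu(t,a)$, a contradiction.

(iv) By (ii), the measure of $\{\nu\circ\Phi^{-1}\ne\nu\}$ tends to $0$ with $\varepsilon$. This set lies in the support of $\phi$, so it is eventually $\eta$-thin. Apply (i) and \eqref{inner}.
\end{proof}

\subsection{Averaging over the Active Scales}\label{s53}

Call an integer $j\ge1$ \emph{active} if, on at least one of the intervals $\pm[e^{-j-1},e^{-j+1}]$, the function $z$ is not a.e.\ equal to a fixed Dirac mass. Let $S$ be the set of active integers. We shall prove that $S$ is finite. \emph{Assume that it is infinite}, and put $S_N=\#(S\cap[1,N])$.

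Replace $M(a,b)$ by $M(a,b)-M(a,a)$. By \eqref{kdiff} this does not change $\cG$, so it does not change the coefficients in \eqref{inner}. Now
\[
M(a,a)=0,\qquad M(a,b)+M(b,a)=-\kappa(a,b).
\]
For $t,s\ne0$ and large $N$ set
\[
R_N(t,s)=\frac1{S_N}\int_0^N\Bigl[M\bigl(z(e^{-\tau}t),z(e^{-\tau}s)\bigr)-1_{\{ts<0\}}M\bigl(z(e^{-\tau}\sgn t),z(e^{-\tau}\sgn s)\bigr)\Bigr]\dd\tau .
\]
We divide by $S_N$, and not by $N$, because the active scales may be sparse.

\begin{lemma}\label{aver}
A subsequence of $R_N$ converges locally uniformly on $(\R\setminus\{0\})^2$ to a continuous function $R$ with the following properties.
\begin{enumerate}[(i)]
\item $R(rt,rs)=R(t,s)$ for $r>0$, $|R(t,s)|\le C(1+|\log|t/s||)$, and $R(t,t)=0$.
\item $R(t,s)+R(s,t)\le0$ for $ts>0$, with strict inequality somewhere.
\item $\iint R\,\partial_t\partial_sA_\phi=0$ and $\iint R\,\partial_t\partial_sB_\phi\ge0$ for $\phi\in C_c^\infty(\R\setminus\{0\})$.
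\end{enumerate}
\end{lemma}

\begin{proof}
The set of $\tau\in[0,N]$ within distance $\ell\ge1$ of $S\cup\{0\}$ has measure at most $C\ell S_N$. For $\ell=2+|\log|t||+|\log|s||$, the integrand of $R_N$ vanishes a.e.\ outside this set. Hence $|R_N|\le C\ell$.

By Lemma \ref{blow}(ii), the family $\{z(e^{-j}\,\cdot)\}_{j\ge0}$ is precompact in $L^1_{\rm loc}$. Consequently
\[
\sup_{j\ge0}\int_j^{j+1}|z(\pm e^{-\tau-\sigma})-z(\pm e^{-\tau})|\dd\tau\to0\quad\text{as }\sigma\to0 .
\]
Only scales near $S\cup\{0\}$ contribute, so the $R_N$ are locally equicontinuous. Let $R$ be a subsequential limit.

A dilation of $(t,s)$ by $r$ changes $R_N$ by $O(|\log r|/S_N)$. Also $\int_j^{j+1}|M(z,z)(\pm e^{-\tau})|\dd\tau\to0$ as $j\to\infty$, because all blow-up limits are ordinary. This proves (i).

For $ts>0$ we have
\[
R(t,s)+R(s,t)=-\lim\frac1{S_N}\int_0^N\kappa\bigl(z(e^{-\tau}t),z(e^{-\tau}s)\bigr)\dd\tau\le0 .
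\]
We claim that for some $c>0$ and all large $j\in S$,
\[
\sum_\pm\iint_{[j-2,j+2]^2}\kappa\bigl(z(\pm e^{-\tau}),z(\pm e^{-\tau'})\bigr)\dd\tau\dd\tau'\ge c .
\]
Otherwise some blow-up limit along $r=e^{-j}$, $j\in S$, is a constant Dirac mass on each of $\pm(e^{-2},e^2)$. Lemma \ref{blow}(iii) would then show that these $j$ are eventually inactive. Summing the claim over $j\in S\cap[1,N]$ and dividing by $S_N$ proves (ii).

Let $\Lambda$ be $A_\phi$ or $B_\phi$. Apply \eqref{inner} to a step at $0$, with a matrix whose only nonzero entry is off the diagonal. The step is unchanged by $\Phi$, so $\partial_t\partial_s\Lambda$ has zero integral over each quadrant in which $ts<0$. Therefore
\[
\iint R_N\,\partial_t\partial_s\Lambda=\frac1{S_N}\int_0^N\langle z^{e^{-\tau}},\Lambda\rangle\dd\tau .
\]
If the distance from $\tau$ to $S\cup\{0\}$ exceeds a constant depending on $\phi$, then $\Phi$ does not change $z^{e^{-\tau}}$, and the integrand is exactly zero by \eqref{inner}. The remaining $\tau$ have measure $O(S_N)$. By Lemma \ref{blow}(iv), as $\tau\to\infty$ the integrand tends to $0$ for $A_\phi$ and has nonnegative lower limit for $B_\phi$. The bounds following \eqref{change} permit dominated convergence on the left. This proves (iii).
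\end{proof}

\subsection{The Averaged First and Second Variations}

Put
\[
R_+(\tau)=R(1,e^{-\tau})+R(-e^{-\tau},-1),\qquad R_-(\tau)=R(1,-e^{-\tau}).
\]
These functions are continuous and grow at most linearly. By Lemma \ref{aver},
\begin{align}\label{sign}
R_+(0)=0,\qquad\int_\R R_+(\tau)e^{-\alpha|\tau|}\dd\tau<0 .
\end{align}

Let $\phi\in C_c^\infty(\R\setminus\{0\})$ be even or odd, and let $\Lambda$ be $B_\phi$ or, for odd $\phi$, $A_\phi$. The average $\bar\Lambda(t,s)=\int_0^\infty\Lambda(rt,rs)\dd r/r$ is homogeneous of degree zero. It is invariant under $(t,s)\mapsto(-s,-t)$ and vanishes for $t<0<s$. Define its profiles by $\Lambda_\pm(\tau)=\bar\Lambda(1,\pm e^{-\tau})$. Since $R$ is homogeneous, integrating first along rays gives
\begin{align}\label{prof}
\iint R\,\partial_t\partial_s\Lambda=[\Lambda_\pm]:=\int_{\R\setminus\{0\}}\bigl(R_-\Lambda_-''-R_+\Lambda_+''\bigr)\dd\tau .
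\end{align}

\emph{First variation.} Choose $\phi$ odd with $\int_0^\infty r^{\alpha-1}\phi(r)\dd r=1$. The average of $A_\phi$ is $A_{\bar\phi}$, where $\bar\phi(t)=\sgn(t)|t|^{-\alpha}$. Hence
\begin{align}\label{first}
[A_\pm]=0,\qquad
\begin{aligned}
A_+(\tau)&=e^{\alpha\tau}-2\,(2\sinh\tfrac\tau2)_+^\alpha\sinh\tfrac{\alpha\tau}2,\\
A_-(\tau)&=2\,(2\cosh\tfrac\tau2)^\alpha\cosh\tfrac{\alpha\tau}2-2\cosh\alpha\tau .
\end{aligned}
\end{align}

\emph{Second variation.} For a pair $c=(c_+,c_-)$ of even functions define
\begin{align*}
B^c_+(\tau)&=2\,k(2\sinh\tfrac\tau2)\bigl(c_+(0)\cosh\gamma\tau-c_+(\tau)\bigr),\\
B^c_-(\tau)&=2\,k(2\cosh\tfrac\tau2)\bigl(c_+(0)\cosh\gamma\tau-c_-(\tau)\bigr).
\end{align*}
If $c$ and its first two derivatives are bounded, then
\begin{align}\label{Bbound}
|(B^c_\pm)''(\tau)|\le C\|c\|_{C^2}(1+|\tau|^{\alpha-1})e^{-\gamma|\tau|}.
\end{align}
Take $\phi(t)=|t|^\gamma\psi(\log|t|)$ or $\phi(t)=\sgn(t)|t|^\gamma\psi(\log|t|)$, with $\psi\in C_c^\infty(\R)$. The profiles of $B_\phi$ are $B^c_\pm$ with $c=(c_0,c_0)$ or $c=(c_0,-c_0)$, respectively, where
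\[
c_0(\tau)=\int\psi(\sigma)\psi(\sigma+\tau)\dd\sigma .
\]
Fix a real $\zeta\in C_c^\infty$ with $\int\zeta^2=1$. Use for $\psi$ the real and imaginary parts of $\ell^{-1/2}\zeta(\sigma/\ell)e^{i\omega\sigma}$, add the two inequalities, and let $\ell\to\infty$. Lemma \ref{aver}(iii) and \eqref{Bbound} give
\begin{align}\label{second}
[B^c_\pm]\ge0\quad\text{for }c=(\cos\omega\tau,\cos\omega\tau)\text{ and }c=(\cos\omega\tau,-\cos\omega\tau),\quad\omega\in\R .
\end{align}

Now consider the particular pair $c^*$ given by
\begin{align}\label{cstar}
\begin{split}
c^*_+(\tau)&=\cosh\tfrac{(1+\alpha)\tau}2-(2\sinh\tfrac{|\tau|}2)^{1-\alpha}\sinh\alpha|\tau|,\\
c^*_-(\tau)&=-\cosh\tfrac{(1+\alpha)\tau}2+(2\cosh\tfrac\tau2)^{1-\alpha}\cosh\alpha\tau .
\end{split}
\end{align}
The addition formulas for $\cosh$ yield the central identity
\begin{align}\label{key}
A_+=B^{c^*}_++e^{-\alpha|\tau|},\qquad A_-=B^{c^*}_- .
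\end{align}
As $|\tau|\to\infty$,
\[
c^*_\pm(\tau)=\tfrac12e^{-(3\alpha-1)|\tau|/2}+O(e^{-\gamma|\tau|}),
\]
and this expansion may be differentiated. Thus $c^*$ is bounded precisely when $\alpha\ge1/3$.

\begin{lemma}\label{pos}
If $\alpha\ge1/3$, then $[B^{c^*}_\pm]\ge0$.
\end{lemma}

\begin{proof}
By Lemma \ref{gamma}, both $c^*_++c^*_-$ and $c^*_+-c^*_-$ are positive definite. Let $c^\varepsilon$ be the convolution of $c^*$ with a standard even mollifier supported in $[-\varepsilon,\varepsilon]$ and having nonnegative Fourier transform. By Bochner's theorem, $c^\varepsilon$ is a superposition of the pairs in \eqref{second}, with nonnegative measures of finite mass and second moment. Hence $[B^{c^\varepsilon}_\pm]\ge0$ by \eqref{Bbound} and Fubini's theorem.

Let $\varepsilon\to0$. Since $c^*_-$ is smooth, dominated convergence applies except to the $+$ profile near $\tau=0$. Near $0$, $c_+^*$ is a smooth even function plus $|\tau|^{2-\alpha}$ times a smooth even function. Therefore
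\[
|(c_+^\varepsilon)''|\le C\varepsilon^{-\alpha},\qquad|c_+^\varepsilon(0)-c_+^*(0)|\le C\varepsilon^{2-\alpha},\qquad|(c_+^\varepsilon-c_+^*)^{(j)}(\tau)|\le C\varepsilon^{2-\alpha}\tau^{-j},
\]
the last for $2\varepsilon\le\tau\le1$ and $j=0,1,2$. It follows that
\[
|(B_+^{c^\varepsilon}-B_+^{c^*})''(\tau)|\le C\min\{\varepsilon^{-\alpha}\tau^{\alpha-1},\ \varepsilon^{2-\alpha}\tau^{\alpha-3}\},\qquad0<\tau\le1 .
\]
Here we used that $(B_+^{c^*})''=O(\tau^{\alpha-1})$ by \eqref{key}. The right side has bounded integral and concentrates at $0$. Since $R_+$ is continuous and $R_+(0)=0$, its integral against $|R_+|$ tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}: Conclusion}

By \eqref{first}, \eqref{key}, Lemma \ref{pos} and \eqref{sign},
\[
0=[A_\pm]=[B^{c^*}_\pm]-\alpha^2\int_\R R_+(\tau)e^{-\alpha|\tau|}\dd\tau>0 .
\]
This contradiction shows that $S$ is finite. Thus, near $0$, $z$ equals some $e_{a^-}$ on the left and some $e_{a^+}$ on the right. The set $\cB$ consists of this one step.

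If $a^-=a^+$, the blow-up limit $\nu$ is constant and $W_\nu=0$ by \eqref{kdiff}. This contradicts Lemma \ref{blow}(iii), since $V$ has at least two elements. The same lemma gives $V(t_0\pm r)\subset\pi^{-1}(a^\pm)$ for small $r$. Upper semicontinuity now proves Theorem \ref{main}.

Under the hypotheses of Corollary \ref{cor}, the map $V$ has a singleton as its one-sided limit on each side of every point of $I$. Where $V(t)$ is itself a singleton, this follows from upper semicontinuity. Hence, for each $\varepsilon>0$, the set $\{t:\operatorname{diam}V(t)\ge\varepsilon\}$ has no accumulation point in $I$. So $V(t)$ is a singleton outside a countable set. Any selection of $V$ has one-sided limits and agrees a.e.\ with $\bar\nu$. For finite $U$ such a selection has locally finitely many jumps. The existence statement follows from Lemma \ref{suff}(i). \qed

\section{Proof of Theorem \ref{sharp}}\label{s6}

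We work first on the whole line, with $\bar u$ and $M^i$ as in \eqref{ubar} and \eqref{Mex}. Let $v:\R\to U$ be measurable, with $E=\{v\ne\bar u\}$ bounded and $\eta$-thin, where $\eta\le2$. Put $\delta=e_v-e_{\bar u}$. Write $W^i$, $Q^i(\delta)$ and $\cG^i(v)$ for the quantities \eqref{W} and \eqref{G} formed with $\bar u$ and $M^i$. We omit the index for $M$. Our goal is
\begin{align}\label{goal}
\cG(v)\le0 .
\end{align}
Each of the matrices satisfies $M(a+1,b+1)=M(b,a)$, and $\bar u(-t/\rho)=\bar u(t)+1$. Hence
\begin{align}\label{sym}
W^i(-t/\rho,a+1)=\rho^{-\alpha}W^i(t,a).
\end{align}
Put $q=\rho^\alpha$, and assume that $q$ is smaller than a suitable absolute constant. Until \eqref{G0}, the constants $c,C$ are absolute, and in particular independent of $\alpha\in(0,1/3)$.

\subsection{The Switching Functions}

Define the windows
\[
I_j=\{t: t/\bar t_j>0,\ 2q\le(t/\bar t_j)^\alpha\le4/q\}.
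\]
On $I_j$ the control $\bar u$ takes only the values $j-2$ and $j$. Call $t$ and $s$ \emph{close} if $s/t\in[1/2,2]$. Any two close points lie in a common window.

\begin{lemma}\label{switch}
One can choose $\beta=O(q)$ and $\beta'$ so that $W^i(\bar t_j,j)=W^i(\bar t_j,j-2)$ for all $i$ and $j$. With this choice, for $t\in I_j$,
\begin{align}
W^0(t,\bar u(t))-W^0(t,a)&\ge cq|t|^\alpha\min\{1/\alpha,|\log(t/\bar t_j)|\}&&\text{if }a\in\{j-2,j\}\setminus\{\bar u(t)\},\label{soft}\\
W^0(t,\bar u(t))-W^0(t,j+2)&\ge c|t|^\alpha/\alpha.\label{hard}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{sym} it suffices to treat $t\in I_0$, where $\bar t_0=1$. Set
\[
r_j=|\bar t_j|/t,\qquad\varphi_j=|1-\bar t_j/t|^\alpha-r_j^\alpha,\qquad\Pi_a=\sum_{j\equiv a\ (6)}(\varphi_j-\varphi_{j+2}).
\]
Then $\Pi_0+\Pi_2+\Pi_4=1$. Integrating \eqref{W} over the intervals on which $\bar u$ is constant gives
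\[
\alpha t^{-\alpha}W^0(t,a)=-\Pi_{a+3}+\beta(\Pi_{a-2}-\Pi_{a+2})\qquad(a\text{ even}).
\]
In particular,
\[
\sigma(t):=\alpha t^{-\alpha}[W^0(t,0)-W^0(t,4)]=\Pi_1-\Pi_3+\beta(1-3\Pi_2).
\]
We have $|\varphi_j-1|\le2r_j^\alpha$ if $r_j\le1$, and $|\varphi_j|\le r_j^{\alpha-1}\le r_j^{-2\alpha}$ if $r_j\ge1$. So on $I_0$ all $\Pi_a$ are bounded, $\Pi_2=O(q)$, and
\[
\Pi_1=\varphi_1+O(q^2),\qquad\Pi_3=1-\varphi_{-1}+O(q^2),\qquad\Pi_5=\varphi_{-1}-\varphi_1+O(q^2).
\]
The equation $\sigma(1)=0$ thus determines $\beta=O(q)$. Since $1-3\Pi_2\ne0$, the equation $W^1(1,0)=W^1(1,4)$ determines $\beta'$. The function $W^2(t,a)$ depends on $a$ only through its parity.

Put $d_j=r_j^\alpha/(1+r_j)$. For odd $j$,
\[
t\varphi_j'(t)=\alpha r_j^\alpha\Bigl[1-\Bigl(\frac{r_j}{1+r_j}\Bigr)^{1-\alpha}\Bigr]\in\bigl[\tfrac23\alpha d_j,\ \alpha d_j\bigr].
\]
For even $j\ne0$ we have $r_j\notin[1/2,2]$, and $|t\varphi_j'|\le C\alpha d_j$. In $\sigma'$ the terms $\varphi_{\pm1}'$ have coefficient $1$, the term $\varphi_0'$ is absent, and the other coefficients are bounded. On $I_0$,
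\[
\sum_{j\le-2}d_j\le Cq\,d_{-1},\qquad\sum_{j\ge2}d_j\le Cq\,d_1,\qquad d_{-1}\ge\tfrac12qt^{-\alpha}.
\]
Hence $t\sigma'(t)\ge c\alpha qt^{-\alpha}$. It follows that $\sigma$ has the sign of $t-1$ and that $|\sigma|\ge cq|1-t^{-\alpha}|$. This proves \eqref{soft}.

Consequently the left side of \eqref{hard} is at least
\[
\alpha^{-1}t^\alpha\bigl(\Pi_5-\min\{\Pi_1,\Pi_3\}-Cq\bigr).
\]
For odd $j$, $\varphi_j$ decreases in $r_j$, and $1-r_j^\alpha\le\varphi_j\le1-\frac23r_j^\alpha$ if $r_j\le1$. If $t\le1$, then $\varphi_{-1}\ge1/2$ and $\varphi_1=O(q)$. If $t\ge1$, then $\varphi_{-1}\ge1-q$ and $\varphi_1\le5/6$. In both cases \eqref{hard} follows.
\end{proof}

\subsection{Competitors with the Same Parity as $\bar u$}

Suppose that $v$ is even for $t>0$ and odd for $t<0$. Put $\Omega=-\int W^0(t,\delta_t)\dd t$, whose integrand $-W^0(t,\delta_t)$ is nonnegative by Lemma \ref{switch}. Fix $L\in[1,1/\alpha]$ and split $E$ into
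\[
E_j=\{t\in E: t/\bar t_j\in[e^{-L},e^L],\ v(t)\in\{j-2,j\}\},\qquad E_*=E\setminus\bigcup_jE_j .
\]
For sets $X,Y$ write
\[
(X,Y)=\int_X\int_Y\max\{|t|,|s|\}^{\alpha-1}\dd s\dd t,\qquad\|X\|^2=(X,X).
\]
This kernel is a positive mixture of the kernels $1_{[-r,r]}(t)1_{[-r,r]}(s)$, so the Cauchy--Schwarz inequality applies. If $X$ is $\eta$-thin, then $\|X\|^2\le2\eta\int_X|t|^\alpha$. If $X$ consists of points close to $\bar t_j$, then
\[
\|X\|^2\le C|\bar t_j|^{\alpha-1}|X|^2\le C|\bar t_j|^{\alpha-1}\int_X|t-\bar t_j|\dd t .
\]
These two bounds and Lemma \ref{switch} give
\begin{align}\label{norms}
\sum_j\|E_j\|^2\le\frac{C\Omega}q,\qquad\int_{E_*}|t|^\alpha\dd t\le\frac{C\Omega}{qL},\qquad\|E_*\|^2\le\frac{C\eta\Omega}{qL}.
\end{align}
For $i<j$ we have $(E_i,E_j)\le(e^{-L}|\bar t_j|)^{-2\gamma}|E_i||E_j|$ and $\|E_i\|\ge(e^L|\bar t_i|)^{-\gamma}|E_i|$. Hence
\begin{align}\label{off}
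(E_i,E_j)\le e^{2L}\rho^{\gamma(j-i)}\|E_i\|\|E_j\| .
\end{align}

We now estimate $Q^0(\delta)$. If $ts>0$, only the antisymmetric matrix $\beta M_{\rm rot}$ contributes. It vanishes when $\delta_t$ and $\delta_s$ are both multiples of $e_j-e_{j-2}$. So pairs in the same $E_j$ contribute nothing. A close pair in $I_j$ contributes only if $v=j+2$ at one of its points. The integral of $|t-s|^{\alpha-1}$ over the $s$ close to $t$ is at most $2|t|^\alpha/\alpha$. By \eqref{hard}, close pairs therefore contribute at most $Cq\Omega$.

For all other pairs, $k(t-s)\le2\max\{|t|,|s|\}^{\alpha-1}$. If $e^{2L}\rho^\gamma\le1$, then \eqref{norms} and \eqref{off} yield
\begin{align}\label{Q0}
Q^0(\delta)\le C\Bigl(q+e^{2L}\rho^{(1-3\alpha)/2}+q^{-1}\sqrt{\eta/L}\Bigr)\Omega .
\end{align}
The factor in front of $\Omega$ can be made at most $1/2$ in two ways.
\begin{enumerate}[(a)]
\item For any $\alpha<1/3$, take $L=1$, then $\rho$ small, and then $\eta\le1/2$ small.
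\item Take $\eta=2$. Fix a small $q$ and then a large $L$. With $\rho=q^{1/\alpha}$, all requirements hold once $\alpha$ is less than some $\alpha_0>0$.
\end{enumerate}
In either case
\begin{align}\label{G0}
\cG^0(v)\le-\Omega/2 .
\end{align}

From now on constants may depend on $\alpha,\rho,L$. By \eqref{norms} and \eqref{off}, $\|E\|^2\le C\Omega$. We claim that $\cG^1(v)\le C\Omega$.

On $[e^{-L},e^L]$ the only singularity of $W^1$ comes from the jump at $1$. Since $M^1(e_0-e_4,e_0-e_4)=2$, the choice of $\beta'$ gives
\[
W^1(t,\delta_t)=-\frac2\alpha|t-1|^\alpha+O(|t-1|),\qquad t\in E_0 .
\]
For $t,s\in E_0$, the value $M^1(\delta_t,\delta_s)$ is $2$ if they lie on the same side of $1$, and $-2$ otherwise. Such pairs contribute at most $\frac2\alpha\int_{E_0}|t-1|^\alpha$ to $Q^1$, which is cancelled by the first term above. The term $O(|t-1|)$ is controlled by \eqref{soft}. By \eqref{sym}, the same applies to every $E_j$.

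On $E_*$ we use $|W^1|\le C|t|^\alpha$. Each remaining close pair has a point in $E_*$, so these pairs contribute at most $C\int_{E_*}|t|^\alpha$. The other pairs contribute at most $C\|E\|^2$. This proves the claim. We can therefore fix $\varepsilon>0$ such that
\begin{align}\label{G01}
(\cG^0+\varepsilon\cG^1)(v)\le-\Omega/4\le-c\|E\|^2 .
\end{align}

\subsection{General Competitors}

Let $X$ be the set where $v$ and $\bar u$ have different parity. Apply \eqref{G01} to the control equal to $\bar u$ on $X$ and to $v$ elsewhere. Estimating the terms that involve $X$ as above, we get
\begin{align}\label{wrong}
(\cG^0+\varepsilon\cG^1)(v)\le-c\|E\setminus X\|^2+C\|X\|\|E\setminus X\|+C\int_X|t|^\alpha\dd t\le C\int_X|t|^\alpha\dd t .
\end{align}
On the other hand, the definition of $M_{\rm ord}$ gives
\[
-\cG^2(v)=\iint k(t-s)\,1_{\{v(t)\text{ odd},\ v(s)\text{ even}\}}\dd s\dd t\ge\frac12\int_{X'}|t|^\alpha\dd t .
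\]
Here $X'$ is the set of $t\in X$ such that $X$ fills at most half of the interval between $0$ and $t$. In case (a) we have $X'=X$, so \eqref{goal} holds for large $K$.

In case (b), assume first that $v$ is \emph{balanced}, meaning that $X$ has the same measure $\ell$ on both half-lines. Then $X'\supset X\setminus[-2\ell,2\ell]$. Either this last set has measure at least $\ell/2$, or $X$ has measure at least $\ell/2$ in each of $\pm[0,2\ell]$. In both cases $-\cG^2(v)\ge c\ell^{1+\alpha}$. It follows that $-\cG^2(v)\ge c\int_X|t|^\alpha$. By \eqref{wrong}, one large $K$ gives \eqref{goal} for all balanced $v$.

For general $v$, some translate $v(\cdot+\tau)$ is balanced. Let $\zeta\in C_c^\infty(\R)$ equal $1$ on $[-1,1]$, and put $\Phi_r(t)=t-\tau\zeta(t/r)$. For large $r$, the control $v\circ\Phi_r^{-1}$ is balanced and differs from $\bar u$ on a bounded set. It suffices to show that
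\begin{align}\label{transl}
\cG(v\circ\Phi_r^{-1})\to\cG(v)\quad\text{as }r\to\infty .
\end{align}

If $\phi\in C_c^\infty(\R\setminus\{0\})$, the corresponding change of time moves finitely many switchings of $\bar u$. At each of them the two adjacent modes have the same value of $W$, by Lemma \ref{switch}. So the left side of \eqref{inner} vanishes to order $1+\alpha$, and $\langle\bar u,A_\phi\rangle=0$. Hence $\langle\bar u,A_{\zeta(\cdot/r)}\rangle$ is independent of $r$. It is $O(r^\alpha)$ by scaling, and therefore zero. Rescaling \eqref{inner} now gives $\cG(\bar u\circ\Phi_r^{-1})=O(r^{\alpha-1})$.

Finally, as in \eqref{change}, the difference $\cG(v\circ\Phi_r^{-1})-\cG(v)-\cG(\bar u\circ\Phi_r^{-1})$ equals
\[
\iint\bigl[M(v(t),v(s))-M(\bar u(t),\bar u(s))\bigr]\bigl[k(\Phi_r(t)-\Phi_r(s))\Phi_r'(t)\Phi_r'(s)-k(t-s)\bigr]\dd s\dd t
\]
for large $r$. The integrand vanishes unless one variable lies in $E$ and the other has modulus at least $r$. There it is $O((|t|+|s|)^{\alpha-2})$. The integral is thus $O(r^{\alpha-1})$. This proves \eqref{transl}, and hence \eqref{goal}.

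\subsection{Construction of the Cost}

Choose $T$ so that the endpoints of $I=[-T/2,T/2]$ are not switching times. The function
\[
Y(t,a)=W(t,a)-\int_I\bigl[k(t-s)M(a,\bar u(s))+k(s-t)M(\bar u(s),a)\bigr]\dd s
\]
is continuous on $I$ and smooth in its interior. For the problem of Example \ref{ex2}, with $\delta=\nu-e_{\bar u}$ on $I$ and $\delta=0$ elsewhere,
\begin{align}\label{JJ}
J(\nu)-J(\bar u)=-\cG(\bar u,\delta)+\int_I(l_1+Y)(t,\delta_t)\dd t .
\end{align}

Take a smooth cutoff $\zeta$ supported in the interior of $I$ and equal to $1$ on an open interval containing all switching times in $I$. For each $a$, take a smooth $\psi_a\ge0$ whose zero set is the closure of $\{\bar u=a\}$. Put
\[
l_1(t,a)=-\zeta(t)Y(t,a)+C\psi_a(t).
\]
This function is smooth. For large $C$, the mode $\bar u(t)$ is the strict minimizer of $(l_1+Y)(t,\cdot)$ for a.e.\ $t\in I$.

A relaxed control that equals $\bar u$ outside $E$ is a weak-$*$ limit of ordinary controls with the same property. So \eqref{goal} extends to relaxed competitors, and \eqref{JJ} gives the strict inequality in (iii). Short intervals away from $0$ are $\eta$-thin, so Lemma \ref{expand}(i) gives the maximum condition. Thus $\bar u$ is a stable extremal. Properties (i) and (ii) hold by construction, and choice (b) gives the last assertion. \qed

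\appendix
\section*{Appendices}

\section{Estimates for the State and Adjoint Equations}\label{appA}

The $j$-fold convolution of $k$ is $\Gamma(\alpha)^jt^{j\alpha-1}/\Gamma(j\alpha)$. Hence on $[0,T]$ the resolvent of a Volterra kernel bounded by $Ck$ is bounded by $C'k$. This is the generalized Gronwall inequality; compare \cite[Appendix A]{Moon}.

Picard iteration therefore gives a unique trajectory for each relaxed control. These trajectories are uniformly bounded and, by \eqref{kdiff}, uniformly $\alpha$-H\"older. The Arzel\`a--Ascoli theorem and uniqueness show that they depend continuously on $\nu$. The same resolvent bound gives a unique $p\in L^1$ in \eqref{ham}, with
\[
|p(s)|\le C\Bigl(1+\int k(t-s)|\mu|(\mathrm dt)\Bigr).
\]
Since $\mu$ vanishes on $\cO$, both $p$ and the integrable function $\varpi(s)=1+\int k(t-s)|P|(\mathrm dt)$ are locally bounded on $\cO$.

Let $I\subset\cO$ be a compact neighborhood of $t_0$. For $t$ near $t_0$, the Hamiltonian $H(t,x,a)$ differs from
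\begin{align}\label{Hloc}
\int_Ik(s-t)p(s)f(s,t,x,a)\dd s
\end{align}
by a function that is locally Lipschitz in $(t,x)$, uniformly in $a$. The same holds for $H_x$, with $f_x$ in place of $f$. Thus $H$ and $H_x$ are continuous, locally $\alpha$-H\"older in $t$, and locally Lipschitz in $x$.

\begin{proof}[Proof of Lemma \ref{expand}]
(i) Let $y=x-\bar x$. The Gronwall inequality gives
\begin{align}\label{y}
|y(t)|\le C\sum_i\int_{I_i}k(t-s)\dd s\le Cr\sum_i(r+|t-s_i|)^{\alpha-1}.
\end{align}
Hence $y=O(r)$ outside $\cO$, and $\int\varpi|y|^2=o(r^{1+\alpha})$. Subtract the two state equations and integrate against $P$. By Fubini's theorem,
\[
\int p\,y\dd t-\int\mu(\mathrm dt)\,y=\int\bigl[(H+\lambda l)(t,x,\nu)-(H+\lambda l)(t,\bar x,\bar\nu)\bigr]\dd t .
\]
Taylor expansion of $h$, $G^i$ and $H$ then yields
\begin{align*}
\cL(\bar\nu)-\cL(\nu)&=\int\bigl[H(t,x,\nu)-H(t,\bar x,\bar\nu)-p\,y\bigr]\dd t+O(r^2)\\
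&=\int\bigl[w(t,\delta_t)+H_x(t,\bar x,\delta_t)\,y\bigr]\dd t+o(r^{1+\alpha}).
\end{align*}
By \eqref{y}, $k*|y|=O(r^{2\alpha}+r)$. So for $t\in I_i$,
\[
y(t)=\int_{I_i}k(t-s)f(s_i,s_i,\bar x(s_i),\delta_s)\dd s+o(r^\alpha).
\]
Substituting this and using the continuity of $H_x$ proves (i).

(ii) The nonsingular term in \eqref{state}, and the dependence of $f$ on its outer time, contribute $O(r)$ to $\bar x(t_0+rt)-\bar x(t_0)$. Rescaling the remaining term gives
\[
\frac{\bar x(t_0+rt)-\bar x(t_0)}{r^\alpha}=\int_\R[k(t-s)-k(-s)]f(t_0,t_0,\bar x(t_0),\nu^r_s)\dd s+o(1).
\]
Indeed, the error from freezing the coefficients is bounded and tends to zero locally uniformly in $s$, while the kernel is $O(|s|^{\alpha-2})$ at infinity. Since $p(s)=H_x(t_0,\bar x(t_0),\bar\nu_s)+o(1)$ as $s\to t_0$, the same argument applied to \eqref{Hloc} gives
\[
\frac{H(t_0+rt,\bar x(t_0),a)-w(t_0,a)}{r^\alpha}=\int_\R[k(s-t)-k(s)]M(\nu^r_s,a)\dd s+o(1).
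\]
Expanding $H$ to first order in $x$ and combining these formulas proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{suff}]
(i) Here $\cL=J$, so Definition \ref{stable}(b) holds with $\eta=2$. Lemma \ref{expand}(i), applied with $\nu=e_a$ on $[t,t+r]$, gives $w(t,a)\le w(t,\bar\nu_t)$ at every Lebesgue point of $w(\cdot,\bar\nu)$. This is the maximum condition.

(ii) Let $\nu=\bar\nu$ outside $[t_0-r,t_0+r]$. Move also the times $s_i$ by $\sigma\in\R^d$. The resulting endpoint is continuous in $\sigma$ and equals
\[
\bar x(T)+D\sigma+o(|\sigma|)+O(r),
\]
where $D$ is surjective. Brouwer's theorem gives $\sigma=O(r)$ for which the endpoint is $\bar x(T)$. The corresponding control $\nu'$ is feasible, so $\cL(\nu')\ge\cL(\bar\nu)$.

Let $a$ and $b$ be the values before and after $s_i$. Then $w(s_i,a)=w(s_i,b)$, and Lemma \ref{expand}(ii) gives
\[
w(s_i+t,b)-w(s_i+t,a)=\alpha^{-1}\kappa_{s_i}(a,b)\sgn(t)|t|^\alpha+o(|t|^\alpha).
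\]
The linear and quadratic terms at $s_i$ in Lemma \ref{expand}(i) therefore cancel up to $o(r^{1+\alpha})$. Hence $\cL(\nu)=\cL(\nu')+o(r^{1+\alpha})$, as required.

(iii) Let $x^N$ be the trajectory of a relaxed minimizer of
\[
J_N=J+N\operatorname{dist}(x(T),F)^2+N\sum_i\int_0^TG^i(t,x(t))_+^2\dd t .
\]
Let $b_0$ be $x^N(T)$ minus its projection onto $F$, and let $b_i=G^i(\cdot,x^N)_+$. By feasibility and equicontinuity, these tend to zero uniformly as $N\to\infty$.

The trajectory $x^N$ is feasible for the perturbed problem. Any minimizer $\bar\nu$ of that problem has cost and penalties no larger than those of $x^N$. Thus it also minimizes $J_N$, and it produces the same $b_0$ and $b_i$. Take $\lambda=1$, $\xi=2Nb_0$ and $\theta_i=2Nb_i\dd t$. This is a multiplier for the perturbed problem, and
\[
0\le J_N(\nu)-J_N(\bar\nu)\le\cL(\nu)-\cL(\bar\nu)+C\Bigl(|y(T)|^2+\int|y|^2\dd t\Bigr).
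\]
By \eqref{y}, the last term is $o(r^{1+\alpha})$ for variations supported within distance $r$ of a free time. The maximum condition follows as in (i).
\end{proof}

\section{An Auxiliary Lemma}

\begin{lemma}\label{gamma}
For $1/3\le\alpha<1$, the functions $c^*_++c^*_-$ and $c^*_+-c^*_-$ defined by \eqref{cstar} are positive definite on $\R$.
\end{lemma}

\begin{proof}
Positive definiteness is preserved under pointwise limits, so assume $\alpha>1/3$. Then $a=(3\alpha-1)/2$ lies in $(0,1-\gamma)$, and $c_\pm^*$ are integrable. For $\omega\ge0$ put
\[
z_1=a+i\omega,\qquad z_2=\gamma-1-i\omega,\qquad z_3=2-\alpha,
\]
so that $z_1+z_2+z_3=1$. With $x=e^{-|\tau|}$,
\begin{align*}
2c^*_+&=x^{1-\gamma}+x^a(1-x)^{1-\alpha}-x^{\gamma-1}\bigl((1-x)^{1-\alpha}-1\bigr),\\
2c^*_-&=\psi(x)+\psi(1/x),\qquad\psi(x)=x^{\gamma-1}\bigl((1+x)^{1-\alpha}-1\bigr).
\end{align*}
Write $\mathrm B(z,z')=\Gamma(z)\Gamma(z')/\Gamma(z+z')$. Euler's Beta integrals, continued to $-1<\re z_2<0$, give the Fourier transforms
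\[
\widehat{c^*_+}(\omega)=\re[\mathrm B(z_1,z_3)-\mathrm B(z_2,z_3)],\qquad\widehat{c^*_-}(\omega)=\re\mathrm B(z_1,z_2).
\]
By the reflection formula, $\mathrm B(z_1,z_2)=\pi^{-1}\Gamma(z_1)\Gamma(z_2)\Gamma(z_3)\sin\pi z_3$. We also have
\[
\sin\pi z_2+\sin\pi z_3-\sin\pi z_1=4\cos\tfrac{\pi z_1}2\sin\tfrac{\pi z_2}2\sin\tfrac{\pi z_3}2 .
\]
Both identities remain true when the indices are permuted. For $\iota\in\{0,1\}$ they give
\begin{align}\label{ft}
\widehat{c^*_+}+(-1)^\iota\,\widehat{c^*_-}=\frac4\pi\Gamma(2-\alpha)\sin\frac{\pi\alpha}2\ \re\frac{\chi_\iota(a+i\omega)\,\chi_\iota(\gamma-i\omega)}{1-\gamma+i\omega}.
\end{align}
Here $\chi_0(z)=\Gamma(z)\cos\frac{\pi z}2$ and $\chi_1(z)=\Gamma(z)\sin\frac{\pi z}2$, that is,
\[
\chi_\iota(z)=\sqrt\pi\,2^{z-1}\,\Gamma\bigl(\tfrac{z+\iota}2\bigr)\big/\Gamma\bigl(\tfrac{1-z+\iota}2\bigr).
\]

Let $\Theta(x)=\arctan(\omega/x)$. It is nonincreasing and convex for $x>0$, with values in $[0,\pi/2)$. By the product formula for $\Gamma$, the fraction in \eqref{ft} has argument $-(\Sigma+\Theta(1-\gamma))$, where
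\[
\Sigma=\sum_{j=\iota,\iota+2,\dots}\bigl[\Theta(a+j)+\Theta(1-a+j)-\Theta(\gamma+j)-\Theta(1-\gamma+j)\bigr].
\]
It remains to show that $|\Sigma+\Theta(1-\gamma)|<\pi/2$.

If $a\ge\gamma$, each summand is nonpositive by convexity and is at least $\Theta(\gamma+j+2)-\Theta(\gamma+j)$. Hence $-\pi/2<\Sigma\le0$, which suffices.

If $a<\gamma$, put $D(x)=\Theta(x)-\Theta(x+\gamma-a)$. This function is nonnegative and nonincreasing. The series $\Sigma=\sum_j[D(a+j)-D(1-\gamma+j)]$ is alternating with nonincreasing terms, so $0\le\Sigma\le\Theta(a)-\Theta(\gamma)$. Since $\gamma<1-\gamma$, we obtain
\[
0\le\Sigma+\Theta(1-\gamma)\le\Theta(a)<\pi/2 .
\]
Thus \eqref{ft} is positive in both cases.
\end{proof}

\end{document}
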